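\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pt}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\p}{\partial}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
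\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\osc}{osc}

\title{Regularity at Points of Differentiability for Second Order Hamilton-Jacobi-Bellman Equations in the Wasserstein Space with Nondegenerate Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regularity of the value function of a mean field control problem with controlled drift, controlled idiosyncratic volatility and additive common noise. The coefficients are smooth with bounded derivatives in time, state and measure, and both noises are uniformly nondegenerate. No convexity or monotonicity is assumed. We prove that, before the terminal time, at every measure of full support where the value function is once differentiable, all the derivatives in the second order Hamilton-Jacobi-Bellman (HJB) equation exist, including the partial Hessian, and the equation holds classically. At each such time the equation therefore holds classically on a dense $G_\delta$ set of measures. The value function is also a classical solution on any open set where its first order $L$-derivative exists and is continuous. The proofs combine an oscillation estimate for the adjoint field with a change of measure and a change of time in the common noise.
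\end{abstract}

\section{Introduction}
The aim of this paper is to find out where the viscosity solution of the following HJB equation in the Wasserstein space is a classical solution:
\begin{equation}\label{HJB}
\left\{\begin{aligned}
&\p_tv(t,\mu)+\frac12\tr\big[\sigma^0\sigma^{0\top}(t)\,\cH v(t,\mu)\big]
+\int_{\R^d}\sup_{a\in A}\Big\{f(t,x,\mu,a)+b(t,x,\mu,a)\cdot\p_\mu v(t,\mu)(x)\\
&\qquad+\frac12\tr\big[\sigma\sigma^\top(t,x,a)\,\p_x\p_\mu v(t,\mu)(x)\big]\Big\}\mu(dx)=0,
\qquad (t,\mu)\in[0,T)\times\Pt;\\
&v(T,\mu)=\int_{\R^d}g(x,\mu)\mu(dx).
\end{aligned}\right.
\end{equation}
Here $\cH$ is the partial Hessian of Bayraktar, Ekren and Zhang \cite{BEZ}, that is, the Hessian along translations:
\[
\cH v(t,\mu):=D_w^2\,v\big(t,(I_d+w)_\sharp\mu\big)\big|_{w=0}.
\]
Equation \eqref{HJB} is the dynamic programming equation for the maximization of
\begin{equation}\label{J}
J(t,\xi,\alpha):=\E\Big[\int_t^Tf(s,X_s,m_s,\alpha_s)ds+g(X_T,m_T)\Big]
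\end{equation}
under the dynamics
\begin{equation}\label{X}
X_s=\xi+\int_t^sb(r,X_r,m_r,\alpha_r)dr+\int_t^s\sigma(r,X_r,\alpha_r)dW_r+\int_t^s\sigma^0(r)dW^0_r,
\end{equation}
where $m_s$ is the conditional law of $X_s$ given the common noise $W^0$.

\medskip\noindent
Cheung, Tai and Qiu \cite{CTQ}, building on Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR2}, characterized the value function $v$ as the unique viscosity solution of \eqref{HJB} in a suitable sense. Their test functions form a class $PC^{1,2}_1$, in which only the derivatives appearing in \eqref{HJB} are required, and for which It\^o's formula is valid. Other comparison theorems with common noise are due to Daudin, Jackson and Seeger \cite{DJS}, Zhou, Touzi and Zhang \cite{ZTZ}, Bayraktar, Cheung, Ekren, Qiu, Tai and Zhang \cite{BCEQTZ}, and Bayraktar, Ekren, He and Zhang \cite{BEHZ}. These results leave open whether $v$ itself has the derivatives in \eqref{HJB} at any point. The particle approximations used in \cite{CTQ} are classical solutions, but the bounds on their second derivatives \cite[Lemma 5.5]{CTQ} are not uniform in the approximation.

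\medskip\noindent
Global classical solutions have been obtained under structural conditions. We refer to Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL} for Lasry-Lions monotone problems with drift control, and to Bensoussan, Graber and Yam \cite{BGY} for a condition of displacement type. Mou, Zhang and Zhou \cite{MZZ} allow volatility control, for Lasry-Lions monotone data and without common noise. In the absence of such conditions $v$ may fail to be differentiable, and one can only ask for partial regularity. The closest work in this direction is that of Cardaliaguet and Souganidis \cite{CS}, which builds on Briani and Cardaliaguet \cite{BC} and is continued in \cite{CJMS}. They prove smoothness on an open and dense set when the volatility is constant, the Hamiltonian is smooth and strictly convex, and there is no common noise. The equation is then semilinear and does not contain $\cH v$.

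\medskip\noindent
We treat the fully nonlinear equation \eqref{HJB}, with $b$, $f$ and $g$ depending on the measure, in any dimension and over any horizon. We assume that the coefficients are smooth with bounded derivatives in $(t,x,\mu)$, and that $\sigma$ and $\sigma^0$ are uniformly nondegenerate. The set $A$ is any compact set and the coefficients are only continuous in $a$, so the Hamiltonian need be neither smooth nor strictly convex. Under these assumptions, failure of first order differentiability turns out to be the only obstruction to classical solvability, in the following sense.
\begin{enumerate}[(1).]
\item If $t<T$, $\mu$ has full support and $v(t,\cdot)$ is differentiable at $\mu$, then $\p_tv$, $\p_x\p_\mu v$ and $\cH v$ exist at $(t,\mu)$, and \eqref{HJB} holds there. These derivatives are bounded and continuous on the set of such points (Theorem \ref{main}).
\item For every $t<T$, this happens on a dense $G_\delta$ set of measures. After lifting to $L^2$, the exceptional measures of full support are covered by countably many Lipschitz hypersurfaces (Theorem \ref{main}).
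\item The value function is of class $PC_1^{1,2}$ before time $T$ if and only if $\p_\mu v$ exists and is continuous there (Theorem \ref{C1}).
\end{enumerate}
Statement (3) yields a global classical solution when $b$ does not depend on the measure and the rewards are concave in the measure (Corollary \ref{concave}). In general the exceptional set is not empty (Remark \ref{shock}). Unlike \cite{CS}, we do not prove that the regular set is open. We also obtain no H\"older modulus, and we make no claim about the full derivative $\p_\mu^2v$.

For first order equations in finite dimensions, the analogue of (1) is an elementary consequence of semiconvexity; see \cite{CanSin}. For \eqref{HJB} it requires second derivatives at a prescribed point, which Alexandrov's theorem does not give. Nor is the Evans-Krylov theorem \cite{Evans,Kr87} applicable, since finitely many common noises leave the equation degenerate in the variable $\mu$.

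\medskip\noindent
There are two steps in our proof. In the first, we obtain subgradients of $v$ from the value function of a single agent in the random environment $(m_s)$. This is a control problem with random coefficients, as in Peng \cite{Peng}. For such problems a viscosity theory is given by Qiu \cite{Qiu}, and Schauder estimates for uncontrolled diffusion by Li, Tang and Ye \cite{LTY}. Here the diffusion is controlled. We adapt the argument of Evans and Krylov to bound the oscillation in \emph{space} of the Hessian of this field by the oscillation in \emph{time} of its gradient (Proposition \ref{osc}). The latter is small near a point where $v$ is differentiable, because the field remains a subgradient along nearly optimal flows. This gives $\p_x\p_\mu v$.

Along translations, $v$ then solves a heat equation whose source is continuous at the given point. That alone does not produce second derivatives, and the second step returns to the control problem. We remove a translation of the initial law by a change of measure, in the manner of Bismut \cite{Bismut}, and a shift of the initial time by a change of clock, in the manner of Krylov \cite{Kr80}. This gives one lower bound for $\cH v$ and one for $\p_tv$. The equation forces both bounds to be asymptotically equalities.

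\medskip\noindent
Section 2 contains the setting and the assumptions. The estimates for random coefficients are proved in Section 3. In Section 4 we construct the subdifferential of $v$ and obtain $\p_x\p_\mu v$. Section 5 deals with $\cH v$ and $\p_tv$. The main theorems are stated and proved in Section 6.

\section{Preliminary}
\subsection{Probabilistic Setting and Notations}
We work on a product $(\Omega^0\times\Omega^1,\PP^0\otimes\PP^1)$. The first factor is the canonical space of the $d$-dimensional Brownian motion $W^0$, with filtration $(\F^0_s)$. The second carries a $d$-dimensional Brownian motion $W$ and an independent atomless $\sigma$-field $\mathcal G$. We put $\F^1_s:=\mathcal G\vee\sigma(W_r,r\le s)$ and $\F_s:=\F_s^0\vee\F_s^1$; all filtrations are completed. We write $\E_s:=\E[\,\cdot\,|\F^0_s]$, and $\E^1$ for the expectation in $\omega^1$ with $\omega^0$ frozen.

The control set $A$ is a compact subset of a Euclidean space. The class $\mathcal A_t$ consists of the $A$-valued processes on $[t,T]$ that are progressively measurable for $\sigma(W^0_r-W_t^0,\,t\le r\le s)\vee\F_s^1$. Initial variables at time $t$ belong to $L^2(\F^1_t;\R^d)$. We use the notations
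\[
\mu^w:=(I_d+w)_\sharp\mu,\qquad M_{t,s}:=\int_t^s\sigma^0(r)dW_r^0,\qquad \|\nu\|_{-k}:=\sup\{\langle\phi,\nu\rangle:\|\phi\|_{W^{k,\infty}}\le1\},
\]
where $\langle\phi,\nu\rangle:=\int\phi\,d\nu$. The $2$-Wasserstein distance is $\W_2$, the closed ball of radius $r$ about the origin is $B_r$, and $P:Q:=\tr(PQ^\top)$. Constants $c,C>0$ depend only on the data and may change from line to line.

\subsection{Derivatives in the Wasserstein Space}
The lift of $F:\Pt\to\R$ is the function $\xi\mapsto F(\mathcal L(\xi))$ on $L^2([0,1];\R^d)$. We call $F$ $L$-differentiable at $\mu$ if the lift is Fr\'echet differentiable at the variables $\xi$ of law $\mu$; the gradient is written $\p_\mu F(\mu)(\xi)$. The linear derivative is
\[
\delta_\mu F(\mu)(y):=\lim_{\theta\downarrow0}\theta^{-1}\big[F(\mu+\theta(\delta_y-\mu))-F(\mu)\big].
\]
When both exist and $\p_\mu F(\mu)=D_y\delta_\mu F(\mu)$ $\mu$-a.e., we take the right-hand side as the version of $\p_\mu F(\mu)$ on all of $\R^d$. See \cite{CD} for these notions. As in \cite[Definition 2.4]{CTQ}, a continuous function $\varphi$ belongs to $PC_1^{1,2}$ if $\p_t\varphi$, $\p_\mu\varphi$, $\p_x\p_\mu\varphi$ and $\cH\varphi$ exist, are jointly continuous, and satisfy certain growth conditions. These conditions hold whenever the four derivatives are bounded.

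\subsection{Assumptions and the Control Problem}
\begin{assumption}\textbf{\textup{(A).}}
The functions $b,\sigma,\sigma^0,f,g$ are continuous, and $b,f,g$ have continuous first and second linear derivatives in $\mu$. All these functions are infinitely differentiable in time and in all their space variables. Each of them, and each of these derivatives, is bounded uniformly in all arguments.
\end{assumption}
\begin{assumption}\textbf{\textup{(B).}}
There is $\lambda>0$ such that $\sigma\sigma^\top\ge\lambda I_d$ and $\sigma^0\sigma^{0\top}\ge\lambda I_d$ everywhere.
\end{assumption}
\noindent Both assumptions are in force throughout. By (A), for $F\in\{b,f,g\}$,
\begin{equation}\label{taylor}
|F(\mu')-F(\mu)|\le C\|\mu'-\mu\|_{-1},\qquad
\big|F(\mu')-F(\mu)-\langle\delta_\mu F(\mu),\mu'-\mu\rangle\big|\le C\|\mu'-\mu\|_{-1}^2,
\end{equation}
uniformly in the other variables. The value function is $v(t,\mu):=\sup_{\alpha\in\mathcal A_t}J(t,\xi,\alpha)$, where $\mathcal L(\xi)=\mu$. We call $\alpha$ $\epsilon$-optimal if $J(t,\xi,\alpha)\ge v(t,\mu)-\epsilon$. The following facts are known; see \cite[Remark 2.1 and Section 3]{CTQ}, \cite{CGKPR1} and \cite{DPT}.

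\begin{prop}\label{basic}
The number $v(t,\mu)$ does not depend on the choice of $\xi$, of the Brownian motions or of $\mathcal G$. The function $v$ is bounded, $|v(t,\mu)-v(s,\nu)|\le C(|t-s|^{1/2}+\W_2(\mu,\nu))$, and for $t\le s\le T$,
\begin{equation}\label{DPP}
v(t,\mu)=\sup_{\alpha\in\mathcal A_t}\E\Big[\int_t^sf(r,X_r,m_r,\alpha_r)dr+v(s,m_s)\Big].
\end{equation}
\end{prop}
\noindent In particular we may enlarge $\mathcal G$ at will. Since the common noise is additive, $X_s-M_{t,s}$ solves an It\^o equation on $\Omega^1$ for almost every frozen $\omega^0$. The usual moment and stability estimates therefore hold under $\E^1$, uniformly in $\omega^0$.

\section{Second Order Estimates for Random Coefficients}
In this section the horizon $T'$ is at most $T$. We are given $(\F^0_s)$-progressively measurable fields $\mathsf s_s(y,a)$, $\mathsf b_s(y,a)$, $\mathsf f_s(y,a)$, $\mathsf k_s(y)$, and an $\F^0_{T'}$-measurable field $\mathsf g(y)$. With $\mathsf a:=\frac12\mathsf s\mathsf s^\top$, we assume that $2\mathsf a\ge\lambda I_d$ and the following.
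\begin{itemize}
\item[(H1)] The fields are continuous in $a$ and smooth in $y$. Every $y$-derivative is bounded by a deterministic constant, and those of order at most two are bounded by $K$.
\item[(H2)] For $\mathsf c\in\{\mathsf s,\mathsf a,\mathsf b,\mathsf f\}$ and $s\le s'$,
\[
\sup_{y,a}|\E_s\mathsf c_{s'}-\mathsf c_s|+\E_s\sup_{y,a}|\mathsf c_{s'}-\mathsf c_s|^2\le K(s'-s).
\]
\end{itemize}
No regularity in time is required of $\mathsf k$. For an $(\F_r)$-progressive control $\beta$, let $dY_r=\mathsf b_r(Y_r,\beta_r)dr+\mathsf s_r(Y_r,\beta_r)dW_r$ with $Y_s=y$, and set
\begin{equation}\label{ru}
\mathsf u(s,y):=\esssup_\beta\E_s\Big[\int_s^{T'}\big(\mathsf f_r(Y_r,\beta_r)+\mathsf k_r(Y_r)\big)dr+\mathsf g(Y_{T'})\Big].
\end{equation}
The function $\mathsf u(0,\cdot)$ is deterministic. Constants in this section depend only on $d,\lambda,K,T$.

\subsection{Approximation and Bounds on the Hessian}
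We let the information carried by $W^0$ arrive at discrete times, as is done for mean field games in \cite{CSS}. Take nested partitions $(s_l)$ of $[0,T']$, indexed by $n$, with mesh $\Delta_n\to0$ and containing finitely many prescribed times. Put $\fl s:=s_l$ for $s\in[s_l,s_{l+1})$, and $\fl{T'}:=T'$. Let $\mathsf k^n_s$ be the average of $\mathsf k$ over $[\fl s-\Delta_n,\fl s]$, where $\mathsf k=0$ at negative times. Let $A_n$ be increasing finite sets with dense union in $A$, and put
\[
\Psi(z):=\delta\log\sum_{a\in A_n}e^{z_a/\delta},\qquad\text{where }\delta>0,\quad\delta\log|A_n|\le1/n.
\]
Then $\Psi$ is convex, its gradient is a probability vector, and $0\le\Psi(z)-\max_az_a\le1/n$. We define $u=u^n$ backwards in time by $u(T')=\mathsf g$ and
\begin{equation}\label{scheme}
\begin{gathered}
\p_su+H+\mathsf k^n=0\ \text{ on }[s_l,s_{l+1})\times\R^d,\qquad u(s_{l+1}-)=\E_{s_l}u(s_{l+1}),\\
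H:=\Psi\big((\ell_a)_{a\in A_n}\big),\qquad \ell_a:=\mathsf a_{\fl s}(y,a):D^2u+\mathsf b_{\fl s}(y,a)\cdot Du+\mathsf f_{\fl s}(y,a).
\end{gathered}
\end{equation}
For fixed $\omega^0$ this is, on each interval, a uniformly parabolic Bellman equation with smooth data. By the Evans-Krylov theorem \cite[Chapter 6]{Kr87} and Schauder estimates, it has a unique bounded solution, whose derivatives are all bounded by deterministic constants depending on $n$. The solution depends continuously on the data, so $u(s)$ is $\F^0_{\fl s}$-measurable.

\begin{lemma}\label{conv}
We have $|u^n|\le C$, and $u^n(s,y)\to\mathsf u(s,y)$ in $L^1$ for every $y$ and every partition time $s$.
\end{lemma}
\begin{proof}
Consider \eqref{ru} with the coefficients of \eqref{scheme}, and with $A_n$-valued controls adapted to $\F^0_{\fl r}\vee\F^1_r$. Call its value $V^n$. The state $Y_{s_{l+1}}$ is then measurable for $\F^0_{s_l}\vee\F^1_{s_{l+1}}$, so the jumps of $u(r,Y_r)$ have zero conditional mean. It\^o's formula gives $u^n\ge V^n$. Choosing an action that maximizes $\ell_a$ at each point of a much finer partition gives $u^n\le V^n+T/n$.

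By (H2), and Lebesgue differentiation for $\mathsf k^n$, the conditional rewards for the two sets of coefficients differ by at most a random variable that does not depend on the control and tends to zero in $L^1$. The classes of controls just described increase with $n$. Their union is dense for convergence in measure, and the reward is continuous for this convergence. Hence $V^n\to\mathsf u$.
\end{proof}

\noindent By the Motzkin-Wasow lemma \cite[Lemma 17.13]{GT}, there are unit vectors $e_1,\dots,e_q$ such that the matrices $e_i\otimes e_i$ span the symmetric matrices, and every convex combination of values of $\mathsf a$ can be written as
\begin{equation}\label{MW}
\sum_{i=1}^q\beta_i\,e_i\otimes e_i,\qquad c\le\beta_i\le C.
\end{equation}
Let $\mathcal L:=\sum_a\p_a\Psi(\ell)\,\big(\mathsf a_{\fl s}(\cdot,a):D^2+\mathsf b_{\fl s}(\cdot,a)\cdot D\big)$ be the linearized operator. In the rest of the section $Y$ is the diffusion with generator $\mathcal L$ driven by $W$.

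Consider a time interval on which $1+|Du|+|D^2u|\le N$ for a constant $N$. For $\varepsilon\in(0,1]$ define, as in the deterministic theory \cite[Section 17.4]{GT},
\[
Q:=\sum_{i=1}^q(N-u_{e_ie_i})^2+|Du|^2,\qquad w_0:=-H-\frac{\varepsilon Q}N,\qquad w_i:=u_{e_ie_i}-\frac{\varepsilon Q}N\quad(1\le i\le q).
\]

\begin{lemma}\label{super}
On this interval, $w_i(s,Y_s)-CN\varepsilon^{-1}(s+\fl s)$ is a supermartingale for the filtration $\F^0_{\fl s}\vee\F^1_s$, for $i=0,\dots,q$.
\end{lemma}
\begin{proof}
Between partition times we differentiate \eqref{scheme} and use the convexity of $\Psi$. For a unit vector $e$,
\begin{equation}\label{diff}
(\p_s+\mathcal L)H=-\mathcal L\mathsf k^n,\qquad|(\p_s+\mathcal L)u_e|\le CN,\qquad(\p_s+\mathcal L)u_{ee}\le C(N+|D^3u|).
\end{equation}
Since $N-u_{e_ie_i}\ge0$, it follows that $(\p_s+\mathcal L)Q\ge c|D^3u|^2-CN^2$. Young's inequality gives $(\p_s+\mathcal L)w_i\le CN/\varepsilon$ for every $i$.

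Now fix $y$, and let $[\,\cdot\,]$ denote the jump at time $s_{l+1}$. Put $\Delta:=s_{l+1}-s_l$ and $S:=\E_{s_l}\big(|[Du]|^2+|[D^2u]|^2\big)$. As $\E_{s_l}[u]=0$, we have $\E_{s_l}[Q]\ge cS$. This proves $\E_{s_l}[w_i]\le0$ for $i\ge1$. Next, (H2) and the Cauchy-Schwarz inequality give $\E_{s_l}[\ell_a]\ge-CN\Delta-C\sqrt{\Delta S}$ for every $a$. By Jensen's inequality and the monotonicity of $\Psi$, the same lower bound holds for $\E_{s_l}[H]$. Therefore
\[
\E_{s_l}[w_0]\le CN\Delta+C\sqrt{\Delta S}-c\varepsilon S/N\le CN\Delta/\varepsilon.
\]
Finally, $Y_{s_{l+1}}$ is measurable for $\F^0_{s_l}\vee\F^1_{s_{l+1}}$, so it may be substituted for $y$.
\end{proof}

\begin{prop}\label{bound}
For $s\le s'$, almost surely,
\[
\|\mathsf u(s)\|_{W^{2,\infty}}\le C,\qquad\|D\mathsf u(s)-\E_sD\mathsf u(s')\|_\infty\le C\sqrt{s'-s}.
\]
The same bounds hold for $u^n$ when $n$ is large, with $\E_{\fl s}$ in place of $\E_s$.
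\end{prop}
\begin{proof}
Let $[s',s'']$ be an interval of length $\ell$ between partition times. Let $N$ be the essential supremum of $1+|Du|+|D^2u|$ over this interval, and $N''$ its essential supremum at time $s''$. Note that $0\le Q\le CN^2$. Lemma \ref{super} and the second relation in \eqref{diff} show that $-u_{e_ie_i}$, $H$ and $|Du|$ are all bounded above on the interval by
\[
C\big(N''+\varepsilon N+\ell N/\varepsilon\big).
\]
Since $H\ge\ell_a$, the representation \eqref{MW} bounds each $u_{e_ie_i}$ from above by a multiple of the same quantity. Thus $N\le C(N''+\varepsilon N+\ell N/\varepsilon)$. Choosing first $\varepsilon$ and then $\ell$ small gives $N\le CN''$. A bounded number of such intervals covers $[0,T']$, so $\|u^n\|_{W^{2,\infty}}\le C$.

Now $H$ is bounded, and \eqref{scheme} yields $|u(s)-\E_{\fl s}u(s')|\le C(s'-s)$. Interpolation gives the estimate for $Du$. Both bounds pass to $\mathsf u$ by Lemma \ref{conv}.
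\end{proof}

\subsection{Oscillation of the Hessian}
We use the estimate of Krylov and Safonov \cite{KS} in the following form. Let $r\le1$ and $\mathcal Q_r:=[r^2/4,r^2/2]\times B_r$. Consider a diffusion with deterministic coefficients that obey our bounds on $\mathsf a$ and $\mathsf b$, started in $[0,r^2/8]\times B_{r/2}$. For every $\theta>0$ there is $\pi(\theta)>0$ such that its graph meets any Borel set $G\subset\mathcal Q_r$ with $|G|\ge\theta|\mathcal Q_r|$, before the diffusion leaves $B_{2r}$, with probability at least $\pi(\theta)$.

\begin{prop}\label{osc}
Let $\varpi(s):=\E\|D\mathsf u(s)-D\mathsf u(0)\|_{L^\infty(B_1)}$. There are numbers $\eta_J\to0$, depending only on $d,\lambda,K,T$, with the following property. If $r_0,\dots,r_J>0$ satisfy
\begin{equation}\label{radii}
r_0\le\min(J^{-4},\sqrt{T'}),\qquad r_{j+1}+\varpi(r_{j+1}^2)\le J^{-4}r_j\quad(0\le j<J),
\end{equation}
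then $\|D^2\mathsf u(0)-\Gamma\|_{L^\infty(B_{r_J})}\le\eta_J$ for some matrix $\Gamma$.
\end{prop}
\begin{proof}
We may assume that $J$ is large. Include the times $r_j^2$ in the partitions. It suffices to prove the conclusion for $u=u^n$ with $n$ large. By Lemma \ref{conv} and Proposition \ref{bound}, we then have
\begin{equation}\label{timeosc}
\E\|Du(s)-Du(0)\|_{L^\infty(B_1)}\le CJ^{-4}r_j\qquad\text{for }s\le r_{j+1}^2.
\end{equation}
Take $N=C$ and $\varepsilon=1/J$ in Lemma \ref{super}. Below, $o(1)$ is a quantity that tends to zero as $J\to\infty$, uniformly in everything else. Thus $w_i=u_{e_ie_i}+o(1)$ for $i\ge1$ and $w_0=-H+o(1)$. On $[0,r_0^2]$ the correction term in Lemma \ref{super} is $o(1)$. Put
\[
z_i^j:=\min_{B_{Jr_j}}w_i(r_j^2,\cdot),\qquad\bar z_i^j:=\E z_i^j,\qquad z_i^j(s):=\E_{\fl s}z_i^j.
\]

\noindent\textbf{Step 1. Choice of a scale:}
Started in $B_{Jr_j/2}$, the process $Y$ leaves $B_{Jr_j}$ within time $r_j^2$ with conditional probability at most $C/J^2$. Lemma \ref{super} therefore gives
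\begin{equation}\label{lower}
w_i(s,y)\ge z_i^j(s)-o(1)\qquad\text{for }s\le r_j^2,\ |y|\le Jr_j/2.
\end{equation}
In particular $\bar z_i^{j+1}\ge\bar z_i^j-o(1)$. The numbers $\bar z_i^j$ are bounded, so there is $j\le J-2$ with $\sum_i(\bar z_i^{j+2}-\bar z_i^j)\le C/J$. We fix this $j$. Then
\begin{equation}\label{flat}
\bar z_i^{j+1}=\bar z_i^j+o(1),\qquad\bar z_i^{j+2}=\bar z_i^{j+1}+o(1)\qquad(0\le i\le q).
\end{equation}

\noindent\textbf{Step 2. The Hessian is almost constant in space at a later time:}
Let $l\in\{j,j+1\}$ and $\theta>0$, and let $G$ be the random subset of $\mathcal Q_{r_l}$ on which $w_i(s,y)-z_i^l(s)\ge\theta$. Start $Y$ at time $r_{l+1}^2$ from a point where the minimum $z_i^{l+1}$ is attained. Stop it when its graph meets $G$, when it leaves $B_{2r_l}$, or at time $r_l^2$, whichever comes first. Optional stopping and \eqref{lower} give
\[
\bar z_i^{l+1}-\bar z_i^l\ge\theta\,\PP(Y\text{ is stopped in }G)-o(1).
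\]
Given the whole path of $W^0$, the set $G$ and the coefficients of $Y$ are deterministic. The Krylov-Safonov estimate and \eqref{flat} thus give $\theta\pi(\theta)\PP(|G|\ge\theta|\mathcal Q_{r_l}|)=o(1)$. Since $\theta$ is arbitrary, the average of $\E|w_i(s,y)-z_i^l(s)|$ over $\mathcal Q_{r_l}$ is $o(1)$. Hence there is a deterministic point $(\hat s_l,\hat y_l)\in\mathcal Q_{r_l}$ such that
\begin{equation}\label{point}
\sum_{i=0}^q\E|w_i(\hat s_l,\hat y_l)-z_i^l(\hat s_l)|=o(1).
\end{equation}
For $y,y'\in B_{Jr_0}$ at a common time, the mean value theorem for $\Psi$ and \eqref{MW} give
\begin{equation}\label{ell}
H(y)-H(y')=\sum_{i=1}^q\beta_i\big(u_{e_ie_i}(y)-u_{e_ie_i}(y')\big)+o(1).
\end{equation}
So if $w_i(y)\ge w_i(y')-\zeta$ for all $i=0,\dots,q$, with $\zeta\geq0$, then $|D^2u(y)-D^2u(y')|\le C\zeta+o(1)$. Together with \eqref{lower} and \eqref{point}, this shows that
\begin{equation}\label{const}
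\E\sup_{|y|\le Jr_j/2}|D^2u(\hat s_j,y)-D^2u(\hat s_j,\hat y_j)|=o(1).
\end{equation}

\noindent\textbf{Step 3. At the next scale it is almost deterministic:}
In this step the errors are measured in $L^1(\PP)$. Let $i\ge1$, $\rho:=Jr_j/2$ and $d_i(s):=\rho^{-1}\big(u_{e_i}(s,\rho e_i)-u_{e_i}(s,0)\big)$. By \eqref{point} and \eqref{const}, $z_i^j(\hat s_j)=d_i(\hat s_j)+o(1)$. Condition on $\F^0_{\fl{\hat s_{j+1}}}$, and apply Proposition \ref{bound} and then \eqref{timeosc}. Since $r_j/\rho=o(1)$, we find
\[
z_i^j(\hat s_{j+1})=d_i(\hat s_{j+1})+o(1)=d_i(0)+o(1).
\]
The number $d_i(0)$ is deterministic, so $z_i^j(\hat s_{j+1})=\bar z_i^j+o(1)$. By \eqref{lower}, the variable $w_i(\hat s_{j+1},\hat y_{j+1})$ is at least $\bar z_i^j-o(1)$. By \eqref{point} and \eqref{flat}, its mean is $\bar z_i^j+o(1)$. It therefore equals $\bar z_i^j+o(1)$. Consequently
\[
D^2u(\hat s_{j+1},\hat y_{j+1})=\Gamma+o(1)
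\]
for a deterministic matrix $\Gamma$. By (H2) and \eqref{timeosc}, also $H(\hat s_{j+1},\hat y_{j+1})=H^*+o(1)$. Here $H^*$ is the expression for $H(0,0)$ with $D^2u(0,0)$ replaced by $\Gamma$.

\medskip\noindent\textbf{Step 4. Return to the initial time:}
Step 3 and \eqref{point} give $\bar z_i^{j+1}=e_i\cdot\Gamma e_i+o(1)$ for $i\ge1$, and $\bar z_0^{j+1}=-H^*+o(1)$. Apply \eqref{lower} with $j+1$ in place of $j$ and with $s=0$. For $y\in B_{r_J}$,
\[
u_{e_ie_i}(0,y)\ge e_i\cdot\Gamma e_i-o(1),\qquad H(0,y)\le H^*+o(1).
\]
As in \eqref{ell}, $H(0,y)-H^*=\sum_i\beta_i\big(u_{e_ie_i}(0,y)-e_i\cdot\Gamma e_i\big)+o(1)$. Hence $D^2u(0,y)=\Gamma+o(1)$.
\end{proof}

\section{The Subdifferential of the Value Function}
\subsection{The Adjoint Field}
Fix $(t,\xi,\alpha)$ with $\mathcal L(\xi)=\mu$, and let $X$ and $m$ be given by \eqref{X}. We linearize the problem around this flow, as in the stochastic maximum principle \cite{CD}. For another initial variable $\zeta$ and control $\beta$, let $Z$ solve \eqref{X} with $(\zeta,\beta)$ in place of $(\xi,\alpha)$ but \emph{with the same} $m$. Given $(\F^0_s)$-adapted fields $k_s$ and $\bar k$, put
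\[
J^\alpha(\zeta,\beta):=\E\Big[\int_t^T\big(f(s,Z_s,m_s,\beta_s)+k_s(Z_s)\big)ds+g(Z_T,m_T)+\bar k(Z_T)\Big].
\]
Let $\Phi_{s,r}$ be the derivative of $Z_r$ with respect to $Z_s$, with $\beta$ and $m$ held fixed. The costate is
\[
p_s^{\zeta,\beta}:=\E\Big[\int_s^T\Phi_{s,r}^\top\big(D_xf(r,Z_r,m_r,\beta_r)+Dk_r(Z_r)\big)dr+\Phi_{s,T}^\top\big(D_xg(Z_T,m_T)+D\bar k(Z_T)\big)\Big|\F_s\Big].
\]
We choose the fields so that, with $p:=p^{\xi,\alpha}$,
\begin{equation}\label{k}
\bar k=\E^1\big[\delta_\mu g(X_T,m_T)\big],\qquad
k_s=\E^1\big[\delta_\mu f(s,X_s,m_s,\alpha_s)+p_s\cdot\delta_\mu b(s,X_s,m_s,\alpha_s)\big].
\end{equation}
This is an affine Volterra equation for $k$, and $|p_s|\le C+C\int_s^T\|Dk_r\|_{L^\infty(\Omega\times\R^d)}dr$. Picard iteration gives a unique bounded solution. The costates, and all spatial derivatives of $k$ and $\bar k$, are bounded independently of $(t,\xi,\alpha)$. Since $\langle k_s,m_s\rangle=\langle\bar k,m_T\rangle=0$, we have $J^\alpha(\xi,\alpha)=J(t,\xi,\alpha)$.

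The \emph{adjoint field} $u^\alpha(s,x)$ is the value of this single agent problem, started at $(s,x)$ and conditioned on $\F^0_s$. The function $u^\alpha(t,\cdot)$ is deterministic, and $\sup_\beta J^\alpha(\zeta,\beta)=\E u^\alpha(t,\zeta)$. After a shift of time, the field
\[
\mathsf u(s,y):=u^\alpha(s,y+M_{t,s})
\]
is of the form \eqref{ru}, with $\mathsf b_s(y,a)=b(s,y+M_{t,s},m_s,a)$, and so on. Condition (H1) is clear. For (H2), expand each coefficient to first order in $(s,x,\mu)$ using \eqref{taylor}. Then use
\[
\E_s\big[|M_{s,s'}|^2+\W_2^2(m_s,m_{s'})\big]\le C(s'-s),\qquad|\E_s\langle\phi,m_{s'}-m_s\rangle|\le C\|\phi\|_{W^{2,\infty}}(s'-s).
\]
Thus Section 3 applies, with constants independent of $(t,\xi,\alpha)$.

\begin{lemma}\label{expand}
Let $E\in\F^1_t$ and suppose that $\beta=\alpha$ on $E^c$. With $\varrho:=\PP(E)+\|(\zeta-\xi)\mathbf 1_{E^c}\|_2$, we have
\[
|J(t,\zeta,\beta)-J^\alpha(\zeta,\beta)|\le C\varrho^2.
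\]
\end{lemma}
\begin{proof}
Let $(X',m')$ solve the mean field equation \eqref{X} for $(\zeta,\beta)$. For frozen $\omega^0$,
\[
\|m_s'-m_s\|_{-1}\le2\PP(E)+\|(X'_s-X_s)\mathbf 1_{E^c}\|_{L^2(\PP^1)}.
\]
Gr\"onwall's inequality on $E^c$ shows that the right-hand side is at most $C\varrho$. Hence $\|X_s'-Z_s\|_4\le C\varrho$. By \eqref{taylor},
\[
X'_s-Z_s=\int_t^s\Phi_{r,s}\big\langle\delta_\mu b(r,Z_r,m_r,\beta_r),m_r'-m_r\big\rangle dr+O(\varrho^2)\quad\text{in }L^2.
\]
Let $\tilde J$ be the expression defining $J^\alpha(\zeta,\beta)$, with $X'$ in place of $Z$. The last formula gives
\[
\tilde J=J^\alpha(\zeta,\beta)+\E\int_t^Tp_s^{\zeta,\beta}\cdot\big\langle\delta_\mu b(s,Z_s,m_s,\beta_s),m'_s-m_s\big\rangle ds+O(\varrho^2).
\]
The pairs $(Z_s,p_s^{\zeta,\beta})$ and $(X_s,p_s)$ differ by $O(\varrho)$ in $L^1$ on $E^c$, and the integrand is $O(\varrho)$ on $E$. So we may replace $(Z,p^{\zeta,\beta},\beta)$ by $(X,p,\alpha)$ in the integral, at a cost $O(\varrho^2)$.

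Next expand $f$ and $g$ in the measure variable in $J(t,\zeta,\beta)$. For the same reason, we may replace $(X',\beta)$ by $(X,\alpha)$ in $\delta_\mu f$ and $\delta_\mu g$. By \eqref{k} and the identity $\langle k_s,m_s'-m_s\rangle=\E^1k_s(X_s')$,
\[
J(t,\zeta,\beta)=\tilde J-\E\int_t^Tp_s\cdot\big\langle\delta_\mu b(s,X_s,m_s,\alpha_s),m'_s-m_s\big\rangle ds+O(\varrho^2).
\]
The two integrals cancel.
\end{proof}

\begin{lemma}\label{subgrad}
Let $\alpha$ be $\epsilon$-optimal, $\epsilon\le1$, and let $\phi:=u^\alpha(t,\cdot)$. Then $|\langle\phi,\mu\rangle-v(t,\mu)|\le C\sqrt\epsilon$. Moreover, for all $\nu\in\Pt$, $\theta\in[0,1]$ and square integrable $\eta$,
\begin{align}
v(t,\mu+\theta(\nu-\mu))&\ge v(t,\mu)+\theta\langle\phi,\nu-\mu\rangle-C\theta^2-C\sqrt\epsilon,\label{S1}\\
v(t,\mathcal L(\xi+\eta))&\ge v(t,\mu)+\E[D\phi(\xi)\cdot\eta]-C\|\eta\|_2^2-C\sqrt\epsilon.\label{S2}
\end{align}
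\end{lemma}
\begin{proof}
Write $J:=J(t,\xi,\alpha)$. Enlarge $\mathcal G$ by an independent event $E$ of probability $\theta$. Use $(\xi,\alpha)$ on $E^c$. On $E$, use an initial variable of law $\nu$ and a control that is nearly optimal for $J^\alpha$. Lemma \ref{expand} gives
\[
v(t,\mu+\theta(\nu-\mu))\ge(1-\theta)J+\theta\langle\phi,\nu\rangle-C\theta^2.
\]
The choice $\nu=\mu$, $\theta=\sqrt\epsilon$ yields $0\le\langle\phi,\mu\rangle-J\le C\sqrt\epsilon$. The first two assertions follow.

For \eqref{S2} we may assume that $\eta$ is $\F_t^1$-measurable. By smoothness of the coefficients,
\[
J^\alpha(\xi+\eta,\alpha)\ge2J-J^\alpha(\xi-\eta,\alpha)-C\|\eta\|_2^2.
\]
By Proposition \ref{bound},
\[
J^\alpha(\xi-\eta,\alpha)\le\E\phi(\xi-\eta)\le\langle\phi,\mu\rangle-\E[D\phi(\xi)\cdot\eta]+C\|\eta\|_2^2.
\]
Combine these two inequalities and apply Lemma \ref{expand} with $E=\emptyset$.
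\end{proof}

\begin{definition}\label{regdef}
Let $\cU_\epsilon(t_0,\mu_0)$ be the set of all functions $u^\alpha(t,\cdot)$ such that $\alpha$ is $\epsilon$-optimal from some $(t,\mu)$ with $|t-t_0|+\W_2(\mu,\mu_0)\le\epsilon$. Set
\[
\p v(t_0,\mu_0):=\bigcap_{\epsilon>0}\overline{\cU_\epsilon(t_0,\mu_0)},
\]
the closure being taken for locally uniform convergence. A point $(t_0,\mu_0)$ with $t_0<T$ is called regular if $\p v(t_0,\mu_0)$ has exactly one element. The set of regular points is denoted by $\cR$.
\end{definition}
\noindent All these functions lie in a fixed ball of $W^{2,\infty}$. This ball is compact for locally uniform convergence, and on it the gradients then converge locally uniformly too. Hence $\p v$ has nonempty compact values and a closed graph. In particular it has a Borel selection. By continuity of $v$, each $\phi\in\p v(t,\mu)$ satisfies $\langle\phi,\mu\rangle=v(t,\mu)$, and satisfies \eqref{S1} and \eqref{S2} with $\epsilon=0$.

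We also need the behaviour of the adjoint field along the flow. Let $\alpha$ be $\epsilon$-optimal and freeze the path of $W^0$ up to a time $s>t$. This produces a control started from $(s,X_s)$. By uniqueness in \eqref{k}, its adjoint field at time $s$ is $u^\alpha(s,\cdot)$. It is $\epsilon_s$-optimal, where
\[
\epsilon_s:=v(s,m_s)-\E_s\Big[\int_s^Tf(r,X_r,m_r,\alpha_r)dr+g(X_T,m_T)\Big]\ge0.
\]
By \eqref{DPP}, we obtain
\begin{equation}\label{along}
u^\alpha(s,\cdot)\in\cU_{\epsilon_s}(s,m_s)\quad\text{a.s.},\qquad\E\epsilon_s\le\epsilon.
\end{equation}

\subsection{Global Estimates and Regular Points}
\begin{prop}\label{global}
\begin{enumerate}[(1).]
\item Let $\nu_\theta:=(1-\theta)\nu_0+\theta\nu_1$. Then $v(t,\nu_1)-v(t,\nu_0)$ lies between the infimum and the supremum of $\langle\phi,\nu_1-\nu_0\rangle$ over $\phi\in\bigcup_{0<\theta<1}\p v(t,\nu_\theta)$.
\item $|v(t,\mu)-v(s,\nu)|\le C\big(|t-s|+\|\mu-\nu\|_{-2}\big)$.
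\item The function $w\mapsto v(t,\mu^w)$ is $C^1$, and its gradient is $C$-Lipschitz.
\end{enumerate}
\end{prop}
\begin{proof}
Every $\nu_{\theta'}$ is a convex combination of $\nu_\theta$ and an endpoint. For $\phi\in\p v(t,\nu_\theta)$, \eqref{S1} therefore gives
\[
v(t,\nu_{\theta'})\ge v(t,\nu_\theta)+(\theta'-\theta)\langle\phi,\nu_1-\nu_0\rangle-\frac{C|\theta'-\theta|^2}{\min(\theta,1-\theta)^2}.
\]
So $\theta\mapsto v(t,\nu_\theta)$ is locally Lipschitz on $(0,1)$, with derivative $\langle\phi,\nu_1-\nu_0\rangle$ almost everywhere. This proves (1), and also (2) for $s=t$.

Let $M:=M_{t,t+h}$. For every control, Taylor's formula under $\E^1$ gives $\|m_{t+h}-\mu^M\|_{-2}\le Ch$. By \eqref{DPP},
\begin{equation}\label{heat0}
|v(t,\mu)-\E v(t+h,\mu^M)|\le Ch.
\end{equation}
By \eqref{S2}, $\E v(t+h,\mu^M)\ge v(t+h,\mu)-Ch$. Thus $v(t+h,\mu)\le v(t,\mu)+Ch$.

For the opposite inequality, delay a control and both Brownian motions by $h$. The resulting state $X'$ starts at time $t+h$ and satisfies $\|X'_{r+h}-X_r\|_2\le Ch$ for $r\le T-h$. It\^o's formula and \eqref{taylor} give $|\E g(X_T,m_T)-\E g(X_{T-h},m_{T-h})|\le Ch$. Hence $v(t+h,\mu)\ge v(t,\mu)-Ch$, which proves (2).

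By \eqref{S2}, the function $F(w):=v(t,\mu^w)+C|w|^2$ is convex. By (2) and \eqref{heat0}, $\E F(w+M)-F(w)\le Ch$ for every $w$. Mollify $F$ and let $h\to0$ to get $\tr(\sigma^0\sigma^{0\top}(t)D^2F)\le C$. Assertion (3) follows from (B) for $t<T$, and by continuity for $t=T$.
\end{proof}

\begin{prop}\label{C2}
Let $(t_0,\mu_0)\in\cR$ and $\p v(t_0,\mu_0)=\{U\}$. Then $U\in C^2(\R^d)$, and for every $L$,
\begin{equation}\label{W2conv}
\sup_{\phi\in\p v(t,\mu)}\|\phi-U\|_{W^{2,\infty}(B_L)}\longrightarrow0\qquad\text{as }(t,\mu)\to(t_0,\mu_0).
\end{equation}
Moreover, $v(t_0,\cdot)$ is $L$-differentiable at $\mu_0$, with $\delta_\mu v(t_0,\mu_0)=U-v(t_0,\mu_0)$ and $\p_\mu v(t_0,\mu_0)=DU$.
\end{prop}
\begin{proof}
Write $\cU_\epsilon:=\cU_\epsilon(t_0,\mu_0)$. By compactness, the elements of $\cU_\epsilon$ converge to $U$ in $C^1_{\rm loc}$ as $\epsilon\to0$. Let $\Omega_L(\epsilon)$ be the supremum of
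\[
\E\big\|Du^\alpha(t+s,\cdot+M_{t,t+s})-Du^\alpha(t,\cdot)\big\|_{L^\infty(B_{L+1})}
\]
over $s\le\epsilon$ and over the triples $(t,\xi,\alpha)$ that define $\cU_\epsilon$. By \eqref{along} and $\E\W_2(m_{t+s},\mu)\le C\sqrt s$, for any fixed $\epsilon'>0$ the function $u^\alpha(t+s,\cdot)$ belongs to $\cU_{\epsilon'}$ with probability tending to one as $\epsilon\to0$. Hence $\Omega_L(\epsilon)\to0$.

Given $J$, choose $r_0\le J^{-4}$ with $r_0^2<(T-t_0)/2$. Then choose successively $r_{j+1}>0$ such that $r_{j+1}+\Omega_L(r_{j+1}^2)\le J^{-4}r_j$. For $\epsilon\le r_J^2$, condition \eqref{radii} holds for every element of $\cU_\epsilon$, with the origin moved to any point of $B_L$. By Proposition \ref{osc}, the Hessian of any $\phi\in\overline{\cU_\epsilon}$ is within $\eta_J$ of a constant matrix on each ball of radius $r_J$ centred in $B_L$. This applies to $U$ for every $J$, so $U\in C^2$. It also gives
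\[
\|D^2\phi-D^2U\|_{L^\infty(B_L)}\le C\eta_J+Cr_J^{-1}\|D\phi-DU\|_{L^\infty(B_{L+1})}.
\]
Since $\p v(t,\mu)\subset\overline{\cU_\epsilon}$ for $(t,\mu)$ near $(t_0,\mu_0)$, we obtain \eqref{W2conv}.

The formula for $\delta_\mu v$ follows from Proposition \ref{global}(1). For $L$-differentiability, let $\xi$ have law $\mu_0$ and apply \eqref{S2} at $\xi$ and at $\xi+\eta$. If $\phi\in\p v(t_0,\mathcal L(\xi+\eta))$, then $D\phi(\xi+\eta)\to DU(\xi)$ in $L^2$ as $\|\eta\|_2\to0$. The two inequalities therefore give Fr\'echet differentiability.
\end{proof}

\section{The Partial Hessian and the Time Derivative}
Throughout this section $(t_0,\mu_0)\in\cR$ is fixed and $U$ is as in Proposition \ref{C2}. Put $\Sigma:=\sigma^0\sigma^{0\top}(t_0)$ and
\begin{gather*}
G(x,a):=f(t_0,x,\mu_0,a)+b(t_0,x,\mu_0,a)\cdot DU(x)+\tfrac12\sigma\sigma^\top(t_0,x,a):D^2U(x),\\
R:=\int_{\R^d}\sup_{a\in A}G(x,a)\mu_0(dx).
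\end{gather*}
We consider a nearby point $(t,\mu)$ and a small $h>0$, and write
\[
M:=M_{t,t+h},\qquad V(s,w):=v(s,\mu^w),\qquad V_h(w):=\E V(t+h,M+w).
\]
By Proposition \ref{global}(3), $|D^2V_h|\le C$ and $|D^3V_h|\le C/\sqrt h$. The symbol $o(1)$ now denotes a quantity that tends to zero as $|t-t_0|+\W_2(\mu,\mu_0)+h\to0$, uniformly in the controls and in all other parameters. For random quantities this is meant in $L^2(\PP^0)$.

\subsection{Short Time Expansions}
For a control $\alpha$ started from $(t,\xi)$, with $\mathcal L(\xi)=\mu$, write $X_{t+h}=\xi+M+B+S$. Here $B$ is the integral of the drift and $S$ is the integral against $W$. Set
\[
I:=\E^1\int_t^{t+h}f(r,X_r,m_r,\alpha_r)dr,\qquad\Xi:=I+v(t+h,m_{t+h}).
\]
Let $\phi\in\p v(t+h,m_{t+h})$ be a measurable selection.

\begin{lemma}\label{short}
We have
\begin{equation}\label{heat}
V(t,0)=V_h(0)+hR+o(h).
\end{equation}
If $\alpha$ is $h^2$-optimal, then
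\begin{align}
\Xi&=V(t+h,M)+hR+o(h),\label{e1}\\
I+\E^1\big[D\phi(X_{t+h})\cdot(B+\tfrac12S)\big]&=hR+o(h),\label{e2}\\
\E^1D\phi(X_{t+h})&=D_wV(t+h,M)+o(\sqrt h).\label{e3}
\end{align}
\end{lemma}
\begin{proof}
Let $\alpha$ be arbitrary for the moment, and define
\[
\mathcal I:=\E^1\int_t^{t+h}G(\xi,\alpha_r)dr,\qquad N(w):=v(t+h,m_{t+h}^w)-V(t+h,M+w).
\]
We have $|B|\le Ch$, $\E^1|S|^4\le Ch^2$ and $\E^1[S|\F^1_t]=0$. Hence $I$, $\mathcal I$, $N(w)$ and the left-hand side of \eqref{e2} are all bounded by $Ch$. In estimating them we may thus assume that $\sup_{r\le t+h}|M_{t,r}|\le h^{1/4}$, since this event has probability $1-o(1)$.

For $|w|\le\sqrt h$, the segment joining $\mu^{M+w}$ to $m_{t+h}^w$ is then within $o(1)$ of $\mu_0$. Let $\psi$ belong to the subdifferential at time $t+h$ at a point of this segment, and put $z:=M+w$. By \eqref{W2conv}, the global bound on $D^2\psi$ and the continuity of $D^2U$,
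\[
D\psi\big(\xi+z+\theta(B+S)\big)=D\psi(\xi+z)+\theta D^2U(\xi)S+o(\sqrt h)\quad\text{in }L^2(\PP^1),
\]
uniformly in $\theta\in[0,1]$. Also
\[
I+\E^1\big[DU(\xi)\cdot B+\tfrac12S\cdot D^2U(\xi)S\big]=\mathcal I+o(h).
\]
Multiply the first expansion by $B+S$, integrate in $\theta$, and use Proposition \ref{global}(1). This gives
\begin{equation}\label{N}
\sup_{|w|\le\sqrt h}|I+N(w)-\mathcal I|=o(h).
\end{equation}
Taking instead $w=0$ and $\theta=1$, and multiplying by $B+\frac12S$, shows that the left-hand side of \eqref{e2} equals $\mathcal I+o(h)$.

Now $\mathcal I\le h\int\sup_aG(x,a)\mu(dx)=hR+o(h)$, with equality if $\alpha_r$ is a measurable maximizer of $G(\xi,\cdot)$. So \eqref{DPP} and \eqref{N} yield \eqref{heat}. If $\alpha$ is $h^2$-optimal, they also yield $\E\mathcal I\ge hR-o(h)$. Hence $\mathcal I=hR+o(h)$ in $L^1$, and by boundedness in $L^2$. This proves \eqref{e1} and \eqref{e2}.

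Finally, \eqref{S2} and Proposition \ref{global}(3) give, for $|w|\le\sqrt h$,
\[
\big(\E^1D\phi(X_{t+h})-D_wV(t+h,M)\big)\cdot w\le C|w|^2+\osc_{B_{\sqrt h}}N.
\]
The oscillation is at most $Ch$, and it is $o(h)$ by \eqref{N}. Take $w$ in the direction of the bracket, with $|w|=c(\osc N)^{1/2}$, to obtain \eqref{e3}.
\end{proof}

\subsection{Two Lower Bounds}
The next lemma compares the increments of $V$ at arbitrarily small scales with derivatives of the smooth function $V_h$, where $h$ is fixed.

\begin{lemma}\label{two}
For all $|w|\le\sqrt h$ and $0<\tau\le h^2$,
\begin{align}
V(t,w)+V(t,-w)-2V(t,0)&\ge V_h(w)+V_h(-w)-2V_h(0)-o(1)|w|^2,\label{B1}\\
V(t+\tau,0)-V(t,0)&\ge-\tau\Big(R+\frac12\Sigma:D^2V_h(0)+o(1)\Big).\label{B2}
\end{align}
\end{lemma}
\begin{proof}
Let $\alpha$ be $\epsilon$-optimal with $\epsilon\le h^2$, so that $\E\Xi\ge V(t,0)-\epsilon$. We shall let $\epsilon\to0$ with the other parameters fixed. We use the following observation twice. If $\varsigma$ is adapted, then $\int\varsigma\,dW$ is orthogonal to $D\phi(\xi+M)$ under $\E^1$. Since $D\phi$ is Lipschitz,
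\begin{equation}\label{orth}
\Big|\E^1\Big[D\phi(X_{t+h})\cdot\int_t^{t+h}\varsigma_rdW_r\Big]\Big|\le C\sqrt h\,\Big\|\int_t^{t+h}\varsigma_rdW_r\Big\|_{L^2(\PP^1)}.
\end{equation}

\noindent\textbf{Part 1. Proof of \eqref{B1} by a change of measure:}
Let $\Sigma_r$ be the covariance of $M_{t,r}$, and put
\[
\mathcal E_w:=\exp\big(w\cdot\Sigma_{t+h}^{-1}M-\tfrac12w\cdot\Sigma_{t+h}^{-1}w\big),\qquad\chi_r^w:=w-\Sigma_r\Sigma_{t+h}^{-1}w.
\]
Under $\mathcal E_w\PP$, the process $W^0_r-\int_t^r\sigma^{0\top}(s)\Sigma_{t+h}^{-1}w\,ds$ is a Brownian motion on $[t,t+h]$. It generates the same filtration as $W^0$. Let $X^{(w)}$ be the solution of \eqref{X} driven by it, started from $\xi+w$, with the same control process $\alpha$. Its conditional law $m^{(w)}$ is still its law under $\PP^1$. We can write
\[
X_r^{(w)}=X_r+\chi_r^w+\eta_r^w,
\]
where $\eta^w$ collects the differences of the drift integrals and of the integrals against $W$.

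The function $\chi^w$ is linear in $w$, is bounded by $C|w|$, and \emph{vanishes at time} $t+h$. For frozen $\omega^0$, first and second differences of the coefficients and Gr\"onwall's inequality give
\[
\|\eta_r^w\|_{L^4(\PP^1)}\le C|w|\sqrt h,\qquad\|\eta_r^w+\eta_r^{-w}\|_{L^2(\PP^1)}\le C|w|^2\sqrt h.
\]
Let $I^{(w)}$ be the analogue of $I$ for $X^{(w)}$, and put
\[
\Lambda^w:=I^{(w)}-I+\E^1[D\phi(X_{t+h})\cdot\eta^w_{t+h}].
\]
The estimates above and \eqref{orth} show that $|\Lambda^w|\le C|w|h$ and $|\Lambda^w+\Lambda^{-w}|\le C|w|^2\sqrt h$. By \eqref{DPP} under the new measure, and then by \eqref{S2},
\[
V(t,w)\ge\E\big[\mathcal E_w\big(I^{(w)}+v(t+h,m^{(w)}_{t+h})\big)\big]\ge\E\big[\mathcal E_w(\Xi+\Lambda^w)\big]-C|w|^2h.
\]
For $|w|\le\sqrt h$ we have
\[
\|\mathcal E_w-\mathcal E_{-w}\|_2\le C|w|/\sqrt h,\qquad\|\mathcal E_w+\mathcal E_{-w}-2\|_2\le C|w|^2/h.
\]
Add the inequalities for $w$ and $-w$. The terms containing $\Lambda$ are
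\[
(\mathcal E_w-\mathcal E_{-w})\Lambda^w+\mathcal E_{-w}(\Lambda^w+\Lambda^{-w}),
\]
which is $O(|w|^2\sqrt h)$ in $L^1$. Therefore
\[
V(t,w)+V(t,-w)-2V(t,0)\ge\E\big[(\mathcal E_w+\mathcal E_{-w}-2)\Xi\big]-C|w|^2\sqrt h-2\epsilon.
\]
The weight has mean zero. By \eqref{e1}, we may replace $\Xi$ by $V(t+h,M)$ at a cost $o(1)|w|^2$. Since $\E[\mathcal E_wV(t+h,M)]=V_h(w)$, this proves \eqref{B1}.

\medskip\noindent\textbf{Part 2. Proof of \eqref{B2} by a change of time:}
Put $\kappa:=1-\tau/h$ and $\vartheta(r):=t+\tau+\kappa(r-t)$, so that $\vartheta$ maps $[t,t+h]$ onto $[t+\tau,t+h]$. Let $X'$ solve
\[
dX'_r=\kappa\,b(\vartheta(r),X_r',m_r',\alpha_r)dr+\sqrt\kappa\,\sigma(\vartheta(r),X'_r,\alpha_r)dW_r+\sqrt\kappa\,\sigma^0(\vartheta(r))dW^0_r,\qquad X_t'=\xi,
\]
where $m'$ is its conditional law. By Brownian scaling, $X'\circ\vartheta^{-1}$ is an admissible state process started from $(t+\tau,\xi)$. Since $|\vartheta(r)-r|\le\tau$, Gr\"onwall's inequality gives $\|X_r'-X_r\|_2\le C\tau/\sqrt h$. Inserting this in the two equations and using $\tau\le h^2$, we get
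\[
X'_{t+h}-X_{t+h}=-\frac\tau h\Big(B+\frac12S+\frac12M\Big)+\int_t^{t+h}\varsigma_rdW_r+O(\tau\sqrt h)\quad\text{in }L^2(\PP),
\]
where $\|\varsigma_r\|_2\le C\tau/\sqrt h$. The expected running reward of the new process is $\kappa\E I+O(\tau\sqrt h)$. Now \eqref{DPP}, \eqref{S2} and \eqref{orth} yield
\[
V(t+\tau,0)\ge\E\Xi-\frac\tau h\E\big[I+D\phi(X_{t+h})\cdot(B+\tfrac12S)\big]-\frac\tau{2h}\E\big[D\phi(X_{t+h})\cdot M\big]-C\tau\sqrt h.
\]
By \eqref{e2}, the second expectation is $hR+o(h)$. By \eqref{e3} and Gaussian integration by parts, the third is
\[
\E[D_wV(t+h,M)\cdot M]+o(h)=h\,\Sigma:D^2V_h(0)+o(h).
\]
Letting $\epsilon\to0$ gives \eqref{B2}.
\end{proof}

\subsection{Uniqueness of the Blow-up}
\begin{prop}\label{blow}
There are a symmetric matrix $\Gamma$ and a number $P$, with
\begin{equation}\label{trace}
P+\tfrac12\Sigma:\Gamma+R=0,
\end{equation}
that have the following property. Let $(t_n,\mu_n)\to(t_0,\mu_0)$ and $\rho_n\downarrow0$, and put $Z_n:=D_wv(t_n,\mu_n^w)|_{w=0}$. Then
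\[
V^n(\tau,w):=\rho_n^{-2}\big[v(t_n+\rho_n^2\tau,\mu_n^{\rho_nw})-v(t_n,\mu_n)-\rho_nZ_n\cdot w\big]\longrightarrow P\tau+\tfrac12w\cdot\Gamma w
\]
locally uniformly on $[0,\infty)\times\R^d$, together with the gradients in $w$.
\end{prop}
\begin{proof}
By Proposition \ref{global}, $V^n$ is $C$-Lipschitz in $\tau$, $|D_w^2V^n|\le C$, and $|V^n|\le C(\tau+|w|^2)$. So every subsequence has a further subsequence that converges in the stated sense. Let $V^\infty$ be such a limit. Apply \eqref{heat} at the points $(t_n+\rho_n^2\tau,\mu_n^{\rho_nw})$ with $h=\rho_n^2\tau'$. In the limit,
\[
V^\infty(\tau,w)=\E V^\infty\big(\tau+\tau',w+\sigma^0(t_0)W^0_{\tau'}\big)+\tau'R\qquad(\tau,\tau'\ge0).
\]
As the Hessian of $V^\infty$ is bounded, this gives $|D_w^3V^\infty|\le C/\sqrt{\tau'}$ for every $\tau'>0$. Hence $V^\infty=P\tau+\frac12w\cdot\Gamma w$ for some $P,\Gamma$ satisfying \eqref{trace}.

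It remains to show that $\Gamma$ does not depend on the sequence. Let $\Gamma_h$ be the matrix $D^2V_h(0)$ for $(t,\mu)=(t_0,\mu_0)$. For fixed $h$, the matrix $D^2V_h(0)$ is continuous in $(t,\mu)$, because it is an integral of $v$ against a second derivative of a Gaussian density. Apply Lemma \ref{two} at $(t_n,\mu_n)$ with increments $\rho_nw$ and $\rho_n^2$, and let $n\to\infty$ with $h$ fixed. We obtain
\[
\Gamma\ge\Gamma_h-\omega(h)I_d,\qquad P\ge-R-\tfrac12\Sigma:\Gamma_h-\omega(h),
\]
where $\omega(h)\to0$ as $h\to0$. By \eqref{trace}, the second inequality says that $\Sigma:(\Gamma-\Gamma_h)\le2\omega(h)$. The matrix $\Gamma-\Gamma_h+\omega(h)I_d$ is nonnegative and $\Sigma\ge\lambda I_d$, so $|\Gamma-\Gamma_h|\le C\omega(h)$. Thus $\Gamma=\lim_{h\to0}\Gamma_h$, whatever the sequence.
\end{proof}

\section{Classical Solution Theory}
\subsection{Regularity at Points of Differentiability}
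\begin{theorem}\label{main}
Suppose that Assumptions (A) and (B) hold, and let $\cR\subset[0,T)\times\Pt$ be the set in Definition \ref{regdef}.
\begin{enumerate}[(1).]
\item At every point of $\cR$, the derivatives $\p_tv$, $\p_\mu v$, $\p_x\p_\mu v$ and $\cH v$ exist and satisfy \eqref{HJB}. They are bounded by a constant depending only on the data, and they are continuous on $\cR$ (jointly with $x\in\R^d$ for $\p_\mu v$ and $\p_x\p_\mu v$).
\item Let $t<T$ and let $\xi$ have a law $\mu$ of full support. Then $(t,\mu)\in\cR$ if and only if the lift of $v(t,\cdot)$ is G\^ateaux differentiable at $\xi$.
\item For every $t<T$, the set $\{\mu:(t,\mu)\in\cR\}$ is a dense $G_\delta$ subset of $\Pt$. The set of $\xi\in L^2([0,1];\R^d)$ such that $\mathcal L(\xi)$ has full support and $(t,\mathcal L(\xi))\notin\cR$ is covered by countably many Lipschitz hypersurfaces.
\end{enumerate}
\end{theorem}
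\begin{proof}
\textbf{Part 1.} Let $(t_0,\mu_0)\in\cR$. Proposition \ref{C2} gives the existence and continuity of $\p_\mu v=DU$ and $\p_x\p_\mu v=D^2U$.

Apply Proposition \ref{blow} with $(t_n,\mu_n)=(t_0,\mu_0)$. The convergence of the gradients shows that $\cH v(t_0,\mu_0)$ exists and equals $\Gamma$. The convergence at $(\tau,w)=(1,0)$ shows that the right time derivative is $P$. If $t_0>0$, the choice $(t_n,\mu_n)=(t_0-\rho_n^2,\mu_0)$ gives the same left derivative. Equation \eqref{HJB} is \eqref{trace}, and the bounds come from Propositions \ref{bound} and \ref{global}.

For continuity, let $(t_n,\mu_n)\in\cR$ tend to $(t_0,\mu_0)$. By Proposition \ref{blow} at $(t_n,\mu_n)$, we can choose $\rho_n\downarrow0$ such that $V^n$ is within $1/n$ of
\[
\p_tv(t_n,\mu_n)\tau+\tfrac12w\cdot\cH v(t_n,\mu_n)w
\]
on $[0,1]\times B_1$. By Proposition \ref{blow} at $(t_0,\mu_0)$, these polynomials converge to $P\tau+\frac12w\cdot\Gamma w$.

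\medskip\noindent\textbf{Part 2.} Necessity is contained in Part 1. Conversely, by \eqref{S2}, every $\phi\in\p v(t,\mu)$ has $D\phi(\xi)$ equal to the G\^ateaux gradient of the lift. Since $D\phi$ is continuous and $\mu$ has full support, this determines $D\phi$. The identity $\langle\phi,\mu\rangle=v(t,\mu)$ then determines $\phi$.

\medskip\noindent\textbf{Part 3.} By \eqref{S2}, the lift of $v(t,\cdot)$ plus $C\|\xi\|_2^2$ is a continuous convex function on a separable Hilbert space. By Zaj\'{\i}\v{c}ek's theorem \cite{Zaj}, such a function is G\^ateaux differentiable outside countably many Lipschitz hypersurfaces. With Part 2, this proves the second assertion.

For each open ball, the variables that fall in it with positive probability form an open and dense subset of $L^2$. So the variables whose law has full support form a dense $G_\delta$ set. Lipschitz hypersurfaces are nowhere dense, and the map $\xi\mapsto\mathcal L(\xi)$ is continuous and onto. Baire's theorem therefore gives the density of the regular measures. They form a $G_\delta$ set because $\p v(t,\cdot)$ has a closed graph and takes values in a compact metric space, so that its diameter is upper semicontinuous.
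\end{proof}

\subsection{Classical Solutions}
\begin{theorem}\label{C1}
Suppose that Assumptions (A) and (B) hold. Let $\mathcal O$ be a relatively open subset of $[0,T)\times\Pt$. If $v$ is $L$-differentiable in $\mathcal O$ and $\p_\mu v$ has a version that is continuous on $\mathcal O\times\R^d$, then $\mathcal O\subset\cR$, and $v$ is a classical solution of \eqref{HJB} in $\mathcal O$.

In particular, $v\in PC_1^{1,2}([0,T']\times\Pt)$ for every $T'<T$ if and only if $\p_\mu v$ exists and has a continuous version on $[0,T)\times\Pt\times\R^d$.
\end{theorem}
\begin{proof}
By Theorem \ref{main}(2), the points of $\mathcal O$ whose measure has full support are regular. At such points the continuous version of $\p_\mu v$ is the one given by Proposition \ref{C2}.

Let $(t_0,\mu_0)\in\mathcal O$ be arbitrary and let $\phi\in\p v(t_0,\mu_0)$. Write $\phi=\lim_nu^{\alpha_n}(t_n,\cdot)$, where $\alpha_n$ is $\epsilon_n$-optimal from $(t_n,\mu_n)\to(t_0,\mu_0)$ and $\epsilon_n\to0$. Let $m^n$ be the corresponding flows. Fix $s=t_0+h$ with $h$ small, and put
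\[
M^n:=M_{t_n,s},\qquad E_n:=\{|M^n|\le h^{1/4}\}.
\]
Discarding null sets, let $\mathcal K$ be the closure of $\{m^n_s(\omega^0):\omega^0\in E_n,\ n\text{ large}\}$. The second moments of these measures are uniformly integrable, so $\mathcal K$ is compact in $\Pt$. It lies within $Ch^{1/4}$ of $\mu_0$.

For frozen $\omega^0$, the state minus the common noise is an It\^o process with bounded coefficients and uniformly nondegenerate volatility. By the support theorem \cite[Section I.8]{Bass}, the mass that $m_s^n(\omega^0)$ gives to a fixed closed ball is bounded below, uniformly in large $n$ and in $\omega^0\in E_n$. Thus every element of $\mathcal K$ has full support, and $\{s\}\times\mathcal K\subset\cR\cap\mathcal O$.

By compactness of $\mathcal K$, the gradients of the elements of $\cU_\epsilon(s,\nu)$ converge locally uniformly to $\p_\mu v(s,\nu)$ as $\epsilon\to0$, uniformly in $\nu\in\mathcal K$. By \eqref{along}, for each $x$,
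\[
\mathbf 1_{E_n}\big|Du^{\alpha_n}(s,x+M^n)-\p_\mu v(s,m_s^n)(x+M^n)\big|\longrightarrow0\quad\text{in probability}.
\]
By Proposition \ref{bound},
\[
\big|Du^{\alpha_n}(t_n,x)-\E Du^{\alpha_n}(s,x+M^n)\big|\le C\sqrt{s-t_n}.
\]
Also $\PP(E_n^c)\le C\sqrt h$ for large $n$. Letting $n\to\infty$ and then $h\to0$ gives $D\phi(x)=\p_\mu v(t_0,\mu_0)(x)$. So $\p v(t_0,\mu_0)$ has a single element, and Theorem \ref{main}(1) completes the proof.
\end{proof}

\begin{corollary}\label{concave}
Suppose that Assumptions (A) and (B) hold and that $b$ does not depend on $\mu$. Suppose also that, for every $t$, the maps
\[
\mathcal P_2(\R^d\times A)\ni\pi\mapsto\int f(t,x,\pi_1,a)\pi(dx,da),\qquad\Pt\ni\mu\mapsto\int g(x,\mu)\mu(dx)
\]
are concave along convex combinations of measures, where $\pi_1$ is the first marginal of $\pi$. Then $\cR=[0,T)\times\Pt$. Hence $v$ is a classical solution of \eqref{HJB}, of class $PC_1^{1,2}$ on $[0,T']\times\Pt$ for every $T'<T$.
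\end{corollary}
\begin{proof}
Here $Z$ is the true state process for $(\zeta,\beta)$, and $\delta_\mu b=0$ in \eqref{k}. Concavity gives $J(t,\zeta,\beta)\le J^\alpha(\zeta,\beta)$. Hence $v(t,\nu)\le\langle\phi,\nu\rangle$ for all $\nu$ and all $\phi\in\p v(t,\mu)$. Together with \eqref{S1}, this yields
\[
\big|v(t,\mu+\theta(\delta_x-\mu))-v(t,\mu)-\theta\big(\phi(x)-v(t,\mu)\big)\big|\le C\theta^2,
\]
which determines $\phi(x)$ for every $x$.
\end{proof}

\begin{remark}\label{shock}
Assumptions (A) and (B) alone do not make every point regular. Let $d=1$, $A=[-1,1]$, $b=a$, $\sigma=\sigma^0=1$, $f=0$ and $g(x,\mu)=\int\cos(x-y)\mu(dy)$. The terminal reward is $|\int e^{ix}\mu(dx)|^2$. So $v(t,\mu)$ is invariant under translations, and depends only on the image of $\mu$ in $\R/2\pi\mathbb Z$.

Let $\mu_0$ have full support and uniform image. By these invariances, $\cH v=0$, and $v(t,\mu_0+\theta(\delta_x-\mu_0))$ does not depend on $x$. If $(t,\mu_0)\in\cR$, then $\p_\mu v(t,\mu_0)=0$, and \eqref{HJB} forces $\p_tv(t,\mu_0)=0$.

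On the other hand, under the feedback $\alpha_s=-\sin X_s$,
\[
\frac d{ds}\E\cos X_s=\E\sin^2X_s-\E\cos X_s,\qquad\E\cos X_t=0.
\]
Thus $v(t,\mu_0)\ge(\E\cos X_T)^2>0=v(T,\mu_0)$ for $t<T$. Since $v$ is Lipschitz in time, $(t,\mu_0)\notin\cR$ for a set of times of positive measure. By Theorem \ref{main}(2), $v(t,\cdot)$ is not differentiable at $\mu_0$ at these times.
\end{remark}

\end{document}
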